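# Weak bilevel programming problems: a dichotomy for the existence of solutions and for exact penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study weak (pessimistic) bilevel programs with linear objectives and bounded variables. The leader chooses in a polytope. The follower, whose problem is always feasible, faces linear inequalities and affine constraints with values in a fixed closed set $C$. We prove that all such programs have a solution if and only if they all admit an exact penalty in the follower's optimality gap, and that this happens exactly when $C$ is convex and locally nonconical. For a convex cone, the condition means that $C$ is polyhedral. For every other convex semialgebraic set defined over the algebraic numbers, and for data in a suitable number field, we classify the problem of deciding whether a solution exists. It is $\Delta_2^p$-complete for a fixed positive number of nonlinear constraints. For an arbitrary number, it is polynomially equivalent to comparing the optimal values of two bounded quadratically constrained programs. The last statement also holds for semidefinite followers with rational data.

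*Keywords:* Bilevel programming; Existence of solutions; Penalty methods; Conic programming; Computational complexity

## 1. Introduction

Fix a nonempty closed set $C\subset\mathbb R^p$. The object of this paper is the weak bilevel programming problem

$$(S):\quad \operatorname*{Min}_{x\in X}\ \sup_{y\in\mathcal M(x)}\ \big[c^Tx+d_1^Ty\big],$$

in which $X\subset\mathbb R^n$, and $\mathcal M(x)$ denotes the solution set of

$$\mathcal P(x):\quad \operatorname*{Min}_{y\in Y(x)}\ d_2^Ty,$$

with

$$Y(x)=\big\{y\in\mathbb R^m \mid Ax+By\le b,\ \ A_ix+B_iy+b_i\in C,\ i=1,\dots,q\big\}.$$

We call $(S)$ a *problem over $C$*. It is *admissible* if $X$ is a polytope, the follower's variables are bounded, and the follower's problem is feasible for all $x\in X$ (see Section 2). Several types of constraints can be combined by taking $C$ to be a product, and a nonlinear objective of the follower can be represented by its epigraph. In the underlying game the leader moves first and cannot influence how the follower breaks ties, so each decision is judged by the worst optimal reply.

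Aboussoror and Mansouri [3] treated the linear case $q=0$. They penalized the follower's duality gap, showed that a finite penalty parameter is exact, and deduced that every admissible problem has a solution.

A single convex constraint can destroy both conclusions. Let $X=[0,1]$, let the follower minimize $r$ subject to $r,s\in[0,1]$ and $r(2-s)\ge x^2$, and let the leader pay $x+s$. The leader's worst-case cost is $x$ for $x>0$, and $1$ for $x=0$. There is no solution.

Sufficient conditions for existence have been studied for a long time; see [1,2,13,14]. Most of them ensure that $\mathcal M$, or the leader's marginal function, is lower semicontinuous. This holds, for instance, for convex weakly analytic data [6,21]. Nonattainment remains an obstacle in recent work on reformulations [17,23]. On the side of complexity, the threshold problem for linear bilevel programs is in NP [9], and testing attainment in polynomial optimization is NP-hard [4]. The existence of optimal solutions of multilevel linear programs is classified in [24].

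We determine for which constraints the theorem of [3] holds, and how hard it is to decide existence when it fails.

1. All admissible problems over $C$ have a solution if and only if they all have an exact penalty, possibly nonlinear in the gap. This happens if and only if $C$ is convex and locally nonconical (Theorem 3.1).
2. The linear penalty of [3] is exact for all admissible problems if and only if $C$ is convex and locally polyhedral (Theorem 3.2). For a convex cone, this condition and the previous one both reduce to polyhedrality (Corollary 3.1).

For the next two results, $C$ is convex, semialgebraic and defined over the algebraic numbers. The data lie in a number field depending on $C$.

3. Let $q\ge1$ be fixed. If $C$ is locally nonconical, a power of the gap is an exact penalty, with an exponent independent of $n$ and $m$ and a coefficient of polynomial length. Otherwise, deciding existence is $\Delta_2^p$-complete (Theorem 4.1).
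4. Let $q$ be arbitrary and $C$ not locally nonconical. Then deciding existence is equivalent to comparing the optimal values of two bounded quadratically constrained programs. This problem is hard for $\mathrm P^{\exists\mathbb R}$ and lies in $\exists\forall\mathbb R\cap\forall\exists\mathbb R$. In particular, every such $C$ is exactly as hard as the class of all semidefinite followers (Theorem 5.1).

Locally nonconical sets are studied by Akemann, Shell and Weaver [5]. They show that a compact convex set has this property exactly when every linear map is open from the set onto its image. The sufficiency part of Theorem 3.1 is essentially a consequence of their result. To our knowledge, the necessity of the condition for solvability and the complexity dichotomy are new. The proofs also use theorems of Klee [11], the lexicographic encoding of oracle computations due to Krentel [12], and the idea of Miltzow and Schmiermann [16] of simulating multiplication on a tiny piece of a curve.

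The paper has six sections. Section 2 sets up the penalty method, and Section 3 contains the existence results. Sections 4 and 5 treat a fixed and an arbitrary number of nonlinear constraints. Section 6 gives the algorithm behind the upper bound in Theorem 4.1.

## 2. The exact penalty method

The problem $(S)$ is called admissible if it satisfies the following assumptions.

(H₁) $Y(x)\ne\emptyset$ for every $x\in X$, and the system $Ax+By\le b$ includes constant upper and lower bounds on $y$.

(H₂) $X$ is a nonempty polytope.

The set $Z=\{(x,y)\mid x\in X,\ y\in Y(x)\}$ is then compact. Let $\varphi(x)$ be the optimal value of $\mathcal P(x)$, and set

$$\pi(x,y)=d_2^Ty-\varphi(x),\qquad v(x)=\max_{y\in\mathcal M(x)}d_1^Ty .$$

Thus $(S)$ consists in minimizing $c^Tx+v(x)$ over $X$. A point attaining $v(x)$ is called a *worst reply*. The worst replies are the lexicographic minimizers of $(d_2^Ty,-d_1^Ty)$ on $Y(x)$.

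A *penalty function* is a continuous nondecreasing function $\rho:\mathbb R_+\to\mathbb R_+$ with $\rho(0)=0$. It defines

$$v_\rho(x)=\max_{y\in Y(x)}\big[d_1^Ty-\rho(\pi(x,y))\big]\ \ge\ v(x).$$

We say that $\rho$ is *exact* if $v_\rho=v$ on $X$. This is the case whenever $\rho\ge\omega$, where

$$\omega(t)=\sup\big\{d_1^Ty-v(x)\mid (x,y)\in Z,\ \pi(x,y)\le t\big\}.\tag{2.1}$$

**Remark 2.1.** For a linear follower, $\pi(x,y)$ is the least duality gap between $y$ and a dual feasible point. Hence $\rho(t)=kt$ gives the penalized value used in [3].

**Lemma 2.1.** *Let $C$ be convex and $(S)$ admissible. Then $\varphi$ is continuous and $\mathcal M$ has a closed graph. If $v$ is also continuous, then $(S)$ has an exact penalty function.*

**Proof.** Since $Z$ is compact and convex, $\varphi$ is convex and lower semicontinuous. A finite convex function on a polytope is upper semicontinuous [20, Theorem 10.2]. So $\pi$ is continuous on $Z$, and its zero set, which is the graph of $\mathcal M$, is closed.

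The function $\omega$ is bounded and nondecreasing, with $\omega(0)=0$. If $v$ is continuous, compactness gives $\omega(t)\to0$ as $t\downarrow0$. Then $\rho(t)=\int_1^2\omega(st)\,ds$ is a penalty function, and $\rho\ge\omega$. □

The next lemma is the exactness result of [3]. We include a short proof, which shows that $k$ does not depend on $x$.

**Lemma 2.2.** *If $(S)$ is admissible and $Z$ is a polytope, then $\rho(t)=kt$ is exact for some $k$.*

**Proof.** The polytopes $Y(x)$ are defined by one matrix with varying right-hand sides. Their edges therefore have only finitely many unit directions $e$. Choose $k>0$ such that $k\,d_2^Te\ge d_1^Te$ for all of these directions with $d_2^Te>0$.

Let $\bar y$ be a vertex of $Y(x)$ that is a worst reply. Along an edge leaving $\bar y$, either $d_2^Te>0$, or $d_2^Te=0$ and $d_1^Te\le0$. In both cases $(d_1-kd_2)^Te\le0$. Hence $\bar y$ maximizes $(d_1-kd_2)^Ty$ on $Y(x)$, which gives $v_\rho(x)=v(x)$. □

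## 3. Preliminaries and existence results

**Definition 3.1** (see [5]). A closed convex set $D$ is *locally nonconical* (LNC) if, for all $z,z'\in D$,

$$w+\tfrac12(z'-z)\in D\quad\text{for every } w\in D \text{ sufficiently close to } z .$$

Below, the term LNC always includes convexity. By iteration, the factor $\frac12$ can be replaced by $1-2^{-l}$ for any $l\ge1$. Finite intersections and affine preimages of LNC sets are LNC, directly from the definition.

A convex set is *locally polyhedral* if its intersection with every polytope is a polytope.

**Remark 3.1.** The condition of Definition 3.1 holds if $(z+z')/2$ lies in the relative interior of $D$. It also holds if $D$ contains the whole line through $z$ and $z'$. Consequently, half-spaces, strictly convex sets and epigraphs of real analytic convex functions on $\mathbb R^k$ are LNC. So are polyhedra, and hence locally polyhedral sets.

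Every closed convex subset of the plane is LNC as well. Indeed, a two-dimensional one coincides with a half-plane near the midpoint of any boundary segment. This covers sums of arbitrary finite convex functions of single linear forms.

**Lemma 3.1.** *If $C$ is LNC and $(S)$ is admissible, then $\mathcal M$ is upper and lower semicontinuous on $X$.*

**Proof.** Upper semicontinuity follows from Lemma 2.1 and compactness.

Let $x_j\to x$ in $X$, and let $y'\in\mathcal M(x)$. Choose $y_j\in\mathcal M(x_j)$. Every subsequence has a further subsequence along which $y_j\to y$ for some $y\in\mathcal M(x)$. The set $Z$ is LNC. Applying the definition to $(x,y)$ and $(x,y')$, we obtain, for each $l$ and all large $j$ in that subsequence,

$$y_j+(1-2^{-l})(y'-y)\in Y(x_j).$$

This point belongs to $\mathcal M(x_j)$, because $d_2^T(y'-y)=0$. Hence $\limsup_j\operatorname{dist}(y',\mathcal M(x_j))\le2^{-l}\|y'-y\|$ along the subsequence. Since $l$ is arbitrary, $\mathcal M$ is lower semicontinuous. □

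The converse rests on the following construction. It shows that every failure of the LNC property produces the behavior of the example in the introduction.

**Lemma 3.2.** *Suppose that $C$ is not LNC. Then there is an admissible problem $(S_0)$ over $C$, with $q=1$, whose leader pays $\xi+s$, where $\xi\ge0$ is a variable of the leader and $s\in[0,1]$ is a variable of the follower. If $\sigma(x)$ denotes the largest value of $s$ on $\mathcal M(x)$, then:*

(1) *the value $\xi=0$ is feasible, and $\sigma(x)=1$ whenever $\xi=0$;*

(2) *there are decisions $x_j$ with $\xi_j\to0$ and $\sigma(x_j)=0$;*

(3) *there are $y_j\in Y(x_j)$ with $s_j=1$ and $\pi(x_j,y_j)\to0$.*

**Proof.** Suppose first that $C$ is not convex. As $C$ is closed, it contains distinct points $z,z'$ such that the open segment between them misses $C$. Let the leader choose $\xi\in[0,\frac12]$, and let the follower minimize $r$ subject to

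$$r,s\in[0,1],\qquad z+s(z'-z)\in C,\qquad \big|s-\tfrac12+\xi\big|\le r .$$

Then $s\in\{0,1\}$. The choice $s=0$ costs $\frac12-\xi$, and the choice $s=1$ costs $\frac12+\xi$. All three assertions follow.

Now let $C$ be convex. There are $z,z'\in C$ and points $z_j\to z$ in $C$ such that

$$z_j+\tfrac12u\notin C,\qquad\text{where } u=z'-z .\tag{3.1}$$

Let $E$ be the linear space parallel to the affine hull of $C$. Take $z^\circ$ in the relative interior of $C$, and put $w=z^\circ-z-\frac12u$. Choose $\delta\in(0,\frac12]$ such that

$$z^\circ+a+\delta su\in C\quad\text{whenever } a\in E,\ \|a\|_\infty\le\delta,\ s\in[0,1].\tag{3.2}$$

The leader chooses $x=(a,\xi)$ with $a\in E$ and $\|a\|_\infty\le\xi\le\delta$. The follower minimizes $r$ subject to

$$r,s\in[0,1],\qquad z+a+\big(\tfrac12+\delta s\big)u+rw\in C .\tag{3.3}$$

By (3.2), $r=1$ is always feasible, so the problem is admissible.

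(1) If $\xi=0$, then $a=0$. For $r=0$ and any $s$, the point in (3.3) lies on $[z,z']$. Thus $\sigma=1$.

(2) For large $j$, take $a_j=z_j-z$ and $\xi_j=\|a_j\|_\infty$. Note that $\xi_j>0$ by (3.1). Let $(s,r)$ be feasible at $x_j$ with $s>0$, and put $t=\frac12+\delta s$. Both $z_j$ and $z_j+tu+rw$ lie in $C$. By convexity,

$$z_j+\tfrac12u+\tfrac r{2t}\,w\in C .$$

This forces $r>0$, by (3.1). The pair $(0,r/(2t))$ is therefore feasible and strictly better than $(s,r)$. Hence $\sigma(x_j)=0$.

(3) Take $s=1$ and $r=\xi_j/\delta$. The point in (3.3) equals

$$(1-r)\big(z+(\tfrac12+\delta)u\big)+r\big(z^\circ+a_j/r+\delta u\big),$$

which belongs to $C$ by (3.2). Its gap is at most $\xi_j/\delta\to0$. □

We can now state the first main result.

**Theorem 3.1.** *For a nonempty closed set $C\subset\mathbb R^p$, the following assertions are equivalent:*

(1) *every admissible problem over $C$ has a solution;*

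(2) *every admissible problem over $C$ with $q=1$ has a solution;*

(3) *every admissible problem over $C$ has an exact penalty function;*

(4) *in every admissible problem over $C$, the map $\mathcal M$ is upper and lower semicontinuous;*

(5) *$C$ is convex and locally nonconical.*

**Proof.** By Lemma 3.1, (5) implies (4). Under (4), $v$ is continuous on the compact set $X$, which gives (1), and hence (2). Lemmas 3.1 and 2.1 show that (5) implies (3).

Suppose that (5) fails, and consider $(S_0)$. Its objective $\xi+\sigma(x)$ is positive everywhere and has infimum $0$. So (2) fails. For every penalty function $\rho$,

$$v_\rho(x_j)\ge1-\rho(\pi(x_j,y_j))\to1,$$

whereas $v(x_j)=0$. So (3) fails too. □

The linear penalty requires a stronger condition. We use Klee's theorems [11]: a compact convex set in $\mathbb R^p$, $p\ge2$, is a polytope if all its two-dimensional projections are polytopes, and also if all its two-dimensional sections are polytopes.

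**Theorem 3.2.** *Every admissible problem over $C$ has an exact penalty of the form $\rho(t)=kt$ if and only if $C$ is convex and locally polyhedral.*

**Proof.** If $C$ is convex and locally polyhedral, then $Z$ is a polytope, and Lemma 2.2 applies.

For the converse, $C$ is convex by Theorem 3.1, and we may assume $p\ge2$. Let $D$ be a nonempty intersection of $C$ with a polytope, and let $h$ be its support function. Take $X$ to be a point and $Y(x)=D$. For $\rho(t)=kt$ with $k>0$, we have

$$v=h'(-d_2;d_1),\qquad v_\rho=k\big[h(-d_2+d_1/k)-h(-d_2)\big].$$

By convexity, these numbers agree only if $h$ is affine on $[-d_2,-d_2+d_1/k]$. Since $d_1$ and $d_2$ are arbitrary, the restriction of $h$ to any line is affine on a small interval on either side of each point. By compactness, $h$ is piecewise affine on every segment.

Apply this to the sides of a square centered at the origin of a two-dimensional subspace. It follows that the projection of $D$ onto that subspace is a polytope. By Klee's theorem, so is $D$. □

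**Corollary 3.1.** *Let $C$ be a closed convex cone. All admissible problems over $C$ have a solution if and only if $C$ is polyhedral.*

**Proof.** It suffices to show that an LNC cone is polyhedral. Intersecting with the orthogonal complement of its lineality space, we may assume that $C$ is pointed.

If $C$ had infinitely many extreme rays, there would be unit generators $w_j\to z$ of such rays with $w_j\ne z$. Definition 3.1 with $z'=0$ gives $w_j-z/2\in C$ for large $j$. The decomposition $w_j=(w_j-z/2)+z/2$ contradicts extremality. □

**Remark 3.2.** By (4) of Theorem 3.1, existence over an LNC set extends to every continuous objective of the leader.

For strong (optimistic) problems, the corresponding condition is simply that $C$ be convex. Sufficiency follows from Lemma 2.1. For necessity, impose $s\in\{0,1\}$ as in Lemma 3.2, let the follower maximize $s$ subject to $s\le1-\xi$, and let the leader pay $\xi+s$. Thus local nonconicality is exactly the additional requirement created by pessimism.

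## 4. A fixed number of nonlinear constraints

From now on, $C$ is semialgebraic and defined by polynomials with real algebraic coefficients. The data of $(S)$, including the inequalities defining $X$, lie in a fixed real number field $\mathbb F$. They are encoded in a fixed basis of $\mathbb F$, and $L$ is the length of the input.

Let $\mathrm{EX}(C)$ be the problem of deciding whether a given admissible problem over $C$ has a solution. Let $\mathrm{EX}_q(C)$ be its restriction to a fixed $q$. Admissibility is promised, and all reductions are polynomial-time many-one reductions. Recall that $\Delta_2^p=\mathrm P^{\mathrm{NP}}$.

The upper bounds hold for every $\mathbb F$. For the lower bounds, we assume that $\mathbb F$ contains the finitely many constants used in Lemmas 3.2 and 5.3. These depend only on $C$. The conditions on them are first-order, so they can be chosen algebraic by the Tarski–Seidenberg principle.

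We use the following fact [7,19].

**(R1)** For formulas with a bounded number of variables and integer polynomials of bounded degree, quantifiers can be eliminated in polynomial time, and the resulting polynomials have bounded degree. A sentence of this kind with real coefficients can be decided by polynomially many arithmetic operations and comparisons.

Coefficients in a fixed number field are handled by one more quantified variable, which represents a primitive element.

The first lemma attaches a switch to $(S_0)$.

**Lemma 4.1.** *Suppose that $C$ is not LNC. Let $(S')$ be an admissible problem over $C$, and let $\beta$ be an affine function from its leader's polytope into $[0,1]$. In polynomial time one can construct an admissible problem, with one more $C$-constraint, that has a solution if and only if $\beta=1$ at some solution of $(S')$.*

**Proof.** Place $(S')$ and $(S_0)$ side by side, with leader's variables $x'$ and $x$, and add the two objectives of the followers. Introduce a further variable $s'$ of the follower, of cost zero, subject to

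$$0\le s'\le1,\qquad s'\le s,\qquad s'\le1-\beta(x').$$

Since $s'=0$ is feasible, the other variables are not restricted. Let the leader pay the cost of $(S')$ plus $\xi+s'$. If $g$ is the worst-case objective of $(S')$, the new worst-case objective is

$$g(x')+\xi+\min\{\sigma(x),\,1-\beta(x')\}.$$

For each $x'$, the infimum over $x$ of the sum of the last two terms is $0$. By Lemma 3.2, it is attained exactly when $\beta(x')=1$. □

The second lemma decomposes the problem into pieces of bounded dimension. Set

$$\Omega=\big\{\big(c^Tx+v(x),\ \pi(x,y),\ d_1^Ty-v(x)\big)\mid(x,y)\in Z\big\}\subset\mathbb R^3 .$$

**Lemma 4.2.** *Let $C$ be convex, $q$ fixed and $(S)$ admissible. Then $\Omega=\bigcup_\tau\Omega_\tau$, where $\tau$ ranges over strings of polynomially bounded length that can be recognized in polynomial time. Each $\Omega_\tau$ is defined by a formula whose shape depends only on $C$ and $q$, and whose coefficients are computable in polynomial time from $\tau$ and the input.*

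**Proof.** Put $N=pq$, and define

$$Q=\{(x,y)\mid x\in X,\ Ax+By\le b\},$$

$$\zeta(x,y)=\big((A_ix+B_iy+b_i)_{i\le q},\ d_2^Ty,\ -d_1^Ty\big)\in\mathbb R^{N+2}.$$

The polytope $Q'=\{(x,\zeta(x,y))\mid(x,y)\in Q\}$ has vertices of polynomial length. By Cramer's rule, it is described by finitely many inequalities

$$e_j^Tx+a_j^T\zeta\le f_j,\tag{4.1}$$

each of polynomial length.

A point $\bar y\in Y(x)$ is a worst reply exactly when no point $\zeta$ of the convex set

$$D(\bar y)=C^q\times\big\{\eta\in\mathbb R^2\mid \eta<_{\rm lex}(d_2^T\bar y,-d_1^T\bar y)\big\}$$

satisfies all of (4.1) at $x$. By Helly's theorem, $N+3$ of the inequalities then suffice to exclude $D(\bar y)$.

Fix such inequalities, and consider the polytope

$$Q''=\{(x,y,\bar y)\mid (x,y)\in Q,\ (x,\bar y)\in Q\}.$$

We require of a point of $Q''$ that $y$ and $\bar y$ satisfy the $C$-constraints, and that the chosen inequalities exclude $D(\bar y)$. Such a point yields the element

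$$\big(c^Tx+d_1^T\bar y,\ d_2^T(y-\bar y),\ d_1^T(y-\bar y)\big)\tag{4.2}$$

of $\Omega$. Every element of $\Omega$ arises in this way, for some choice of the inequalities.

The requirements and the vector (4.2) depend only on $\zeta(x,y)$, $\zeta(x,\bar y)$, $c^Tx$ and the $N+3$ numbers $e_j^Tx$. These are $3N+8$ affine functions. By Carathéodory's theorem, their values are reproduced by a convex combination of $3N+9$ vertices of $Q''$.

Let $\tau$ therefore consist of $N+3$ inequalities valid on $Q'$, linear programming multipliers proving their validity, and $3N+9$ points of $Q''$, all within a suitable polynomial length bound. Let $\Omega_\tau$ be the set of vectors (4.2) given by those convex combinations of the points that meet the requirements. Its defining formula quantifies only over the $3N+9$ weights and over $\zeta\in\mathbb R^{N+2}$. □

**Theorem 4.1.** *Let $C$ be convex and semialgebraic, with the conventions above, and fix $q\ge1$.*

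(1) *If $C$ is LNC, every admissible problem has a solution. Moreover, there are $\theta>0$ and a polynomial $P$, independent of the instance, such that $\rho(t)=2^{P(L)}t^\theta$ is exact.*

(2) *If $C$ is not LNC, then $\mathrm{EX}_q(C)$ is $\Delta_2^p$-complete.*

*The hardness in* (2) *also holds when $C$ is not convex.*

**Proof.** (1) Existence is given by Theorem 3.1. Put

$$\omega_\tau(t)=\sup\big(\{0\}\cup\{e\mid(\alpha,t',e)\in\Omega_\tau,\ t'\le t\}\big).$$

The function in (2.1) is $\omega=\max_\tau\omega_\tau$. By Lemma 3.1 and the proof of Lemma 2.1, each $\omega_\tau$ is bounded and tends to $\omega_\tau(0)=0$ at the origin.

By (R1), the graph of $\omega_\tau$ lies on an algebraic curve whose degree is at most a constant $\Delta$. Its Puiseux expansion gives $\omega_\tau(t)=O(t^{1/\Delta})$. Hence

$$k_\tau=\sup_{t>0}\ \omega_\tau(t)^\Delta/t$$

is finite. This number is again defined by a formula of fixed shape. By (R1), it is a root of a nonzero integer polynomial with coefficients of polynomial length. Thus $k_\tau\le2^{P(L)}$ for all $\tau$, and we can take $\theta=1/\Delta$.

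(2) Membership in $\Delta_2^p$ is proved in Section 6.

For hardness we use the following $\Delta_2^p$-complete problem [12]. Given a satisfiable formula in conjunctive normal form and an index $l$, decide whether $u^*_l=1$, where $u^*\in\{0,1\}^n$ is the lexicographically largest satisfying assignment. We may assume that no variable occurs twice in a clause.

Let the leader choose $u\in[0,1]^n$ such that the literals of every clause sum to at least $1$. The follower has objective zero and chooses $y\in[0,1]^n$ with $y_i\le u_i$ and $y_i\le1-u_i$. With $\nu(u)=\sum_i2^{n-i}u_i$, let the leader pay $2^{n+1}\sum_iy_i-\nu(u)$. The worst-case objective is

$$g(u)=2^{n+1}e(u)-\nu(u),\qquad e(u)=\sum_i\min\{u_i,1-u_i\}.$$

If $e(u)\ge1$, then $g(u)>0\ge g(u^*)$. If $e(u)<1$, a nearest Boolean point $\bar u$ satisfies every clause, and

$$g(u)\ge2^ne(u)-\nu(\bar u).$$

So $u^*$ is the unique minimizer of $g$. Apply Lemma 4.1 with $\beta=u_l$. The resulting problem has one $C$-constraint, which may be repeated if $q>1$, and it has a solution exactly when $u_l^*=1$. This argument does not use convexity. □

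## 5. An arbitrary number of nonlinear constraints

We write $\exists\mathbb R$, $\forall\mathbb R$, $\exists\forall\mathbb R$ and $\forall\exists\mathbb R$ for the classes of problems reducible to deciding real first-order sentences with the indicated blocks of quantifiers [22]. Consider the following two problems, with rational input.

- **ATT.** Given an existential formula that defines a nonempty set $W\subset[-1,1]$, decide whether $W$ has a least element.
- **COMP.** Two systems of quadratic equations, indexed by $i=0,1$, are given, each with a solution in $[-1,1]^n$. Let $m_i$ be the least first coordinate of such a solution. Decide whether $m_1\le m_0$.

We need two more standard facts. The first follows from the bounds for quantifier elimination [7,19] and Cauchy's bound on roots. The second is the Cook–Levin theorem over the reals [8].

**(R2)** For each fixed number of quantifier blocks there is a polynomial $P$ with the following property. A prenex formula of length $L$, with polynomials of bounded degree and one free variable, has a constant truth value on $(0,2^{-2^{P(L)}}]$.

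**(R3)** Suppose that an algorithm verifies a property of real vectors using a guessed real vector and polynomially many arithmetic operations and comparisons. Then an existential formula for the property can be written in polynomial time. Every existential formula can be converted in polynomial time into an existentially quantified system of quadratic equations.

We shall prove the reductions $\mathrm{EX}(C)\le\mathrm{ATT}\le\mathrm{COMP}\le\mathrm{EX}(C)$. The first one needs a certificate of optimality that holds without any constraint qualification.

**Lemma 5.1.** *If $C$ is convex, then $\mathrm{EX}(C)$ reduces to* ATT.

**Proof.** The set $W=\{c^Tx+v(x)\mid x\in X\}$ can be scaled into $[-1,1]$ by a factor of polynomial length. By (R3), it suffices to give a real certificate that a point $\bar y\in Y(x)$ is a worst reply.

Number all the follower's constraints $1,\dots,k$. Let $K_i$ be the set of $h\in\mathbb R^m$ such that $\bar y+h$ satisfies the $i$th constraint, and put

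$$K_0=\{h\mid(d_2^Th,-d_1^Th)<_{\rm lex}0\}.$$

We must certify that $K_0\cap\dots\cap K_k=\emptyset$. We may assume $K_0\neq\emptyset$. We claim that the intersection is empty if and only if there are linear maps $\Lambda_1,\dots,\Lambda_k:\mathbb R^m\to\mathbb R^N$, with $N\le km$, such that

$$\Lambda_ih\ge_{\rm lex}0\ \text{ on }K_i\quad(1\le i\le k),\qquad \Lambda_0h<_{\rm lex}0\ \text{ on }K_0,\tag{5.1}$$

where $\Lambda_0=\Lambda_1+\dots+\Lambda_k$.

Sufficiency is clear. For necessity, replace $K_1,\dots,K_k$ by the cones they generate. The intersection remains empty, because these sets are convex and contain $0$, and $K_0$ is invariant under positive scaling. The convex set

$$\{(h_1-h_0,\dots,h_k-h_0)\mid h_i\in K_i,\ 0\le i\le k\}$$

then misses the origin. Some linear map $(\Lambda_1,\dots,\Lambda_k)$ into $\mathbb R^{km}$ is therefore lexicographically positive on it. To obtain this map, separate the set from the origin by a hyperplane through the origin, restrict to that hyperplane, and repeat (compare [15]).

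Taking $h_1=\dots=h_k=0$ gives the second condition in (5.1). Choose $\bar h\in K_0$ for which the position $N$ of the first nonzero entry of $\Lambda_0\bar h$ is largest, and keep only the first $N$ rows of all the maps. The second condition is preserved. If now $\Lambda_ih<_{\rm lex}0$ for some $h\in K_i$, then $t\Lambda_ih-\Lambda_0\bar h<_{\rm lex}0$ for large $t$, a contradiction. This proves the claim.

It remains to check (5.1) efficiently. Each $K_i$ is invariant under translation by a subspace $E_i$ of codimension at most $\max\{p,2\}$, namely the kernel of the linear map occurring in its definition. The maps just constructed vanish on these subspaces. For $i\ge1$, this follows from $\pm E_i\subset K_i$. For $i=0$, it follows from $\bar h+E_0\subset K_0$ and the choice of $N$.

A verifier first checks this vanishing by linear algebra. Each condition in (5.1) then becomes a sentence in a bounded number of variables, which is decided by (R1). □

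**Lemma 5.2.** ATT *is hard for $\mathrm P^{\exists\mathbb R}$, and it reduces to* COMP.

**Proof.** For hardness we follow [12]. Consider a polynomial-time machine that asks exactly $k$ existential sentences on a given input. Call $u\in\{0,1\}^k$ *certified* if, when the machine is run with the answers $u$, every query answered $1$ is true. The correct string of answers is the lexicographically largest certified string.

Let $\nu(u)$ be the integer with binary digits $u$, and define

$$W=\big\{2^{-k}(t-\nu(u))\ \big|\ u\text{ is certified},\ 0\le t\le1,\ \text{and } t>0\text{ if the run on }u\text{ rejects}\big\}.$$

By (R3), $W$ has an existential description of polynomial length. It has a least element exactly when the machine accepts.

For the reduction, write an arbitrary instance as $W=\{\alpha\mid\exists z\ f(\alpha,z)=0\}$, where the components of $f$ are quadratic. Let $W_\varepsilon$ be the compact subset obtained by requiring $\|z\|_\infty\le1/\varepsilon$. It is nonempty for small $\varepsilon$.

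The function $\varepsilon\mapsto\min W_\varepsilon$ is semialgebraic and nondecreasing, and it tends to $\inf W$ as $\varepsilon\downarrow0$. Near $0$, it is constant if the infimum is attained, and strictly increasing otherwise. Thus, for all small $\varepsilon$,

$$W\text{ has a least element}\iff\min W_\varepsilon\le\min W_{\varepsilon^2}.$$

By (R2), this equivalence and the nonemptiness of $W_\varepsilon$ hold for $\varepsilon=2^{-2^l}$, with $l$ polynomially bounded. For this $\varepsilon$, the set $W_\varepsilon$ consists of the coordinates $\alpha$ of the solutions, with all variables in $[-1,1]$, of

$$e_0=\tfrac12,\qquad e_{j+1}=e_j^2\ \ (j<l),\qquad\alpha'=e_l\alpha,\qquad e_l^2f(\alpha'/e_l,z'/e_l)=0 .$$

These equations are quadratic. The same construction with $l+1$ describes $W_{\varepsilon^2}$. □

For the last reduction, we extract a curved arc from $C$.

**Lemma 5.3.** *If $C$ is convex and not LNC, there are an affine map $J:\mathbb R^2\to\mathbb R^p$ and a continuously differentiable function $\kappa$ on $[-1,1]$ such that*

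$$\kappa(0)=0,\qquad|\kappa'(s)-2s|\le s^2,$$

*and such that, for $|s|\le1$ and $|r|\le2$, we have $J(s,r)\in C$ if and only if $r\ge\kappa(s)$.*

**Proof.** By Remark 3.1, $C$ is not locally polyhedral. By Klee's theorem on sections, some planar section of $C$ is not locally polyhedral either. The boundary of this section is semialgebraic, so it is a finite union of points and analytic arcs. One of the arcs is not straight.

Near a point of nonzero curvature, and in suitable affine coordinates, the section is the epigraph of an analytic function $\kappa_0(s)=s^2+O(s^3)$. Take $\kappa(s)=\lambda^{-2}\kappa_0(\lambda s)$ with $\lambda>0$ small, and rescale the coordinates accordingly. □

A *circuit* on a polytope $X$ is a sequence of assignments

$$t_j=h_j(x,t_1,\dots,t_{j-1}),\qquad j=1,\dots,l .$$

Each $h_j$ is either the maximum of two affine functions, or $\kappa$ applied to an affine function. The coefficients lie in $\mathbb F$. The arguments of $\kappa$ must stay in $[-1,1]$ for $x\in X$. The output is $g(x)=t_l$.

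**Lemma 5.4.** *From a circuit one can construct, in polynomial time, an admissible problem over $C$ whose solutions project onto the set of minimizers of $g$ on $X$.*

**Proof.** Let $t^*(x)$ be the vector of true values of the gates. Its entries are bounded by an integer $\Gamma$ of polynomial length.

The leader chooses $(x,t)$ with $x\in X$ and $\|t\|_\infty\le\Gamma$. For each $\kappa$-gate, we also require that $|t_j|\le2$ and that its argument lie in $[-1,1]$. This polytope contains the graph of $t^*$.

The follower minimizes $\sum_j(r_j+r_j')$ subject to

$$r_j\ge h_j(x,t),\qquad r_j'\ge h_j(x,t),\qquad r_j'\ge t_j .$$

For a $\kappa$-gate, the variables are confined to $[-2,2]$, and the first two constraints are written by means of $J$. For the other gates the constraints are linear, and we add sufficiently wide bounds. The reply is unique, and it satisfies

$$2r_j'-r_j-t_j=|h_j(x,t)-t_j| .$$

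Hence a linear cost gives the leader the objective

$$t_l+\mu\sum_j|h_j(x,t)-t_j|.\tag{5.2}$$

Let $K$ be an integer of polynomial length that is a Lipschitz constant of all the gates in $t$, for the $\ell_1$-norm. Induction on the gates gives

$$\|t-t^*(x)\|_1\le(1+K)^l\sum_j|h_j(x,t)-t_j| .$$

With $\mu=(1+K)^l+1$, the value (5.2) is at least $g(x)$, with equality exactly when $t=t^*(x)$. □

**Lemma 5.5.** *If $C$ is convex and not LNC, then* COMP *reduces to $\mathrm{EX}(C)$.*

**Proof.** Write the equations of the $i$th system as

$$f_{ij}(x)=\sum_{k,l=0}^nf_{ij}^{kl}x_kx_l=0,\qquad\text{with } x_0=1 .$$

Define an approximate product by

$$s*s'=\tfrac14\big[\kappa(s+s')-\kappa(s-s')\big]=ss'+O\big((|s|+|s'|)^3\big).$$

For parameters $\gamma,\eta,\varepsilon\in(0,\frac18]$ and for $u\in[-1,1]^n$, put

$$s_0=\varepsilon,\qquad s_k=\max\{-\varepsilon,\min\{u_k,\varepsilon\}\}\quad(1\le k\le n),$$

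$$\hat\gamma=\kappa(\gamma+\varepsilon)-\kappa(\gamma),\qquad\hat\eta=\kappa(\eta+\varepsilon)-\kappa(\eta),$$

and

$$g_i(u)=\sum_j\Big|\sum_{k,l}f_{ij}^{kl}\,(s_k*s_l)\Big|+\hat\eta*\big(s_1+(1-i)\hat\gamma\big),\qquad i=0,1 .$$

Since $|\kappa'|\le3$, we have $|\hat\gamma|,|\hat\eta|\le3\varepsilon$. All the arguments of $\kappa$ therefore lie in $[-1,1]$.

As $u$ ranges over the cube, so does $(s_1,\dots,s_n)/\varepsilon$. Consequently,

$$\lim_{\varepsilon\downarrow0}\varepsilon^{-2}\min g_i=\min_{x\in[-1,1]^n}\Big[\sum_j|f_{ij}(x)|+\kappa'(\eta)\big(x_1+(1-i)\kappa'(\gamma)\big)\Big].$$

Divide by $\kappa'(\eta)>0$ and let $\eta\downarrow0$. By compactness, the quotient tends to $m_i+(1-i)\kappa'(\gamma)$. For small $\gamma$, we have $m_1<m_0+\kappa'(\gamma)$ if $m_1\le m_0$, and $m_1>m_0+\kappa'(\gamma)$ otherwise. It follows that

$$\min g_1\le\min g_0\iff m_1\le m_0,\tag{5.3}$$

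provided that first $\gamma$, then $\eta$, and then $\varepsilon$ are chosen sufficiently small.

We now make these choices effective. Let $e_0=\frac18$ and $e_{j+1}=\kappa(e_j)$. Since $0<\kappa(s)\le2s^2$ for $0<s\le1$, we have $0<e_j\le2^{-2^j}$. The number $e_j$ is computed by $j$ gates and is defined by an existential formula of length polynomial in $j$.

Let $\Psi(\gamma,\eta,\varepsilon)$ be the statement on the left of (5.3). Let $\Psi'(\gamma,\eta)$ state that $\Psi$ holds for all small $\varepsilon$, and let $\Psi''(\gamma)$ state that $\Psi'$ holds for all small $\eta$. The graph of $\kappa$ is a fixed semialgebraic set. So these three formulas have polynomial length and a bounded number of quantifier blocks.

Apply (R2) successively to $\Psi''$, to $\Psi'(e_{j_1},\cdot)$ and to $\Psi(e_{j_1},e_{j_2},\cdot)$. This yields explicit, polynomially bounded indices $j_1,j_2,j_3$ such that (5.3) holds for $(\gamma,\eta,\varepsilon)=(e_{j_1},e_{j_2},e_{j_3})$.

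With these values, the function

$$g(u,\beta)=\min\{g_1(u)+1-\beta,\ g_0(u)+\beta\},\qquad\beta\in[0,1],$$

is computed by a circuit of polynomial size. It has a minimizer with $\beta=1$ if and only if $\min g_1\le\min g_0$. Lemmas 5.4 and 4.1 complete the reduction. □

These lemmas give the last main result.

**Theorem 5.1.** *Let $C$ be convex and semialgebraic, with the conventions of Section 4.*

(1) *If $C$ is LNC, every instance of $\mathrm{EX}(C)$ has the answer yes.*

(2) *Otherwise, $\mathrm{EX}(C)$,* ATT *and* COMP *are polynomially equivalent. They are hard for $\mathrm P^{\exists\mathbb R}$ and belong to $\exists\forall\mathbb R\cap\forall\exists\mathbb R$.*

*Assertion* (2) *also holds for admissible problems with rational data in which the follower's constraints are linear matrix inequalities in $(x,y)$ of arbitrary size.*

**Proof.** Assertion (1) follows from Theorem 3.1. The equivalence and the hardness in (2) follow from Lemmas 5.1, 5.2 and 5.5.

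Let $V_0,V_1$ be the two compact solution sets in an instance of COMP. The inequality $m_1\le m_0$ is equivalent to each of the sentences

$$\exists x\in V_1\ \forall x'\in V_0:\ x_1\le x_1',\qquad\quad\forall x'\in V_0\ \exists x\in V_1:\ x_1\le x_1' .$$

This gives the upper bound.

For semidefinite followers, hardness already holds for the cone of positive semidefinite $2\times2$ matrices. Its constants are rational. In Lemma 3.2 take $z=\operatorname{diag}(1,0)$, $z'=0$ and $z^\circ=I$, and in Lemma 5.3 take

$$J(s,r)=\begin{pmatrix}1&s\\ s&r\end{pmatrix}.$$

It remains to replace Lemma 5.1 for matrices of unbounded size. A feasible $\bar y$ is a worst reply exactly when both systems

$$\{y\in Y(x),\ d_2^Ty<d_2^T\bar y\},\qquad\{y\in Y(x),\ d_2^Ty\le d_2^T\bar y,\ d_1^Ty>d_1^T\bar y\}$$

are infeasible. They can be written as semidefinite systems, because $a>0$ holds exactly when $\left(\begin{smallmatrix}a&1\\1&t\end{smallmatrix}\right)\succeq0$ for some $t$. By Ramana's theorem [18], every infeasible semidefinite system has a real certificate that can be checked with polynomially many arithmetic operations and comparisons. Now (R3) gives the reduction to ATT. □

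**Remark 5.1.** For convex $C$, the question whether some $x\in X$ satisfies $c^Tx+v(x)\le\alpha$ is in NP when $q$ is fixed, by Lemma 4.2. It is in $\exists\mathbb R$ in general, by the proof of Lemma 5.1.

If $C$ is not LNC, deciding existence is therefore strictly harder than this threshold question, unless $\mathrm{NP}=\mathrm{coNP}$ or $\exists\mathbb R=\forall\mathbb R$, respectively. In particular, unless $\exists\mathbb R=\forall\mathbb R$, existence cannot be characterized by the solvability, or by the unsolvability, of a system of polynomial equations and inequalities constructible in polynomial time.

## 6. The algorithm

Let $C$ be convex and $q$ fixed, with the conventions of Section 4. Let $W_\tau$ be the projection of $\Omega_\tau$ onto its first coordinate. By Lemma 4.2, the union of these finitely many sets is the set of values of the leader's objective. So the infimum $v^*$ of $(S)$ is the least of the numbers $\inf W_\tau$.

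By (R1), each $W_\tau$ can be described in polynomial time by integer polynomials of bounded degree. Root bounds and root separation [7] give a polynomial $P$ with two properties. All the finite numbers $\inf W_\tau$ lie in $[-2^{P(L)},2^{P(L)}]$, and any two distinct ones differ by more than $2^{-P(L)}$.

**Initialization.** Put $\alpha^-=-2^{P(L)}$ and $\alpha^+=2^{P(L)}$.

**Iteration.** While $\alpha^+-\alpha^->2^{-P(L)}$:

(1) Put $\alpha=(\alpha^-+\alpha^+)/2$, and ask whether $\inf W_\tau\le\alpha$ for some $\tau$.

(2) If so, put $\alpha^+\leftarrow\alpha$. Otherwise, put $\alpha^-\leftarrow\alpha$.

**Existence test.**

(3) Ask whether some $W_\tau$ has a least element that is at most $\alpha^+$. Report that $(S)$ has a solution exactly when the answer is yes.

Both questions are in NP, since one can guess $\tau$ and apply (R1). There are $O(P(L))$ iterations, and $\alpha^-\le v^*\le\alpha^+$ throughout.

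At termination, every number $\inf W_\tau$ that is at most $\alpha^+$ lies within $2^{-P(L)}$ of $v^*$, and so equals $v^*$. The test therefore succeeds exactly when $v^*$ is attained. This proves $\mathrm{EX}_q(C)\in\Delta_2^p$ and completes the proof of Theorem 4.1.

**Remark 6.1.** Two questions are not settled here. We do not know whether COMP belongs to $\mathrm P^{\exists\mathbb R}$. For nonconvex semialgebraic $C$, we have proved that deciding existence is $\Delta_2^p$-hard, but we have not determined its exact complexity.
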